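# Interval needles, abundant classes, and the limits of the Lipschitz maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sussmann's Lipschitz maximum principle allows Clarke and Mordukhovich cones in its transversality condition, but assumes that needle variations on all small measurable sets are admissible. We find two sharp limits to the weakening of this assumption.

First, let the reference vector field be integrably Lipschitz, and let the other fields be integrably bounded, with a given measurable Lipschitz constant $k(t)\ge1$. Needles on finitely many intervals suffice for all such systems if and only if $k$ is integrable near almost every time. For every other $k$, and every nonincreasing function $\mathcal N$, we construct a system in $\mathbb R^5$ whose reference control violates the principle, although every feasible control that improves on it by $s>0$ needs more than $\mathcal N(s)$ intervals.

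Second, for dynamics of class $C^1$ in the state and continuous in a control ranging over a compact set, the principle holds for every class of controls that is abundant in Warga's sense, with no regularity assumption on the closed target. It can fail, even for a $C^\infty$ system, if variations of size $\sigma$ are admissible only up to a positive error $\omega(\sigma)$, however fast $\omega$ tends to zero.

*Key words:* maximum principle, needle variations, abundant sets, transversality, Clarke cone

## 1 Introduction

The classical proof of the maximum principle (cf. [12,5]) changes the reference control on finitely many short intervals, so it applies to rather thin classes of controls. Warga [16] went further with his "abundant" classes, which need only contain continuous approximations to finite-dimensional families of relaxed controls (cf. also Kaśkosz [7], Palladino and Rampazzo [11]). These arguments rest on Brouwer's theorem, and require a target that is approximated by a Boltyanskii cone or a similar object. The versions that allow an arbitrary closed target, with its Clarke or Mordukhovich normal cone, use all measurable controls (cf. [4,9,15]).

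Sussmann [14] obtained a version of the second kind by set separation, using "WDC approximating multicones." He proved that if the principle fails, then the reachable set meets the target along a Lipschitz arc. His Hypothesis (H9) requires needle variations on arbitrary small *measurable sets* to be admissible.

There is a real obstacle to weakening (H9). For data measurable in time, classical needles yield a Boltyanskii cone to the reachable set, and Bressan [3] showed that such a cone can be strongly transversal to a Clarke cone while the two sets meet at a single point. Sussmann [13] deduced a failure of the principle for a non-Lipschitz reference field. Recently Motta, Palladino and Rampazzo [10] reconciled the two kinds of cones for targets that are locally prox-regular or locally contain their translated Clarke cone. In this note we leave the target arbitrary, and ask how far (H9) can be weakened.

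We first replace measurable sets by *intervals*. The reference field is integrably Lipschitz, and the other fields are integrably bounded, with Lipschitz constant $k(t)\ge1$. If $k$ is integrable near almost every time, as it is in [14], then the principle holds. When its conclusion is violated, a fixed number of intervals suffices to reach a density-one subset of a Lipschitz arc in the target (Theorem 4.1). For *every* other $k$, the number of intervals needed to gain an amount $s$ can be made to exceed any prescribed nonincreasing function of $s$ (Theorem 4.4). With measurable needles, integrability of $k$ is known to be unnecessary (cf. [15], Theorem 6.2.1). So either the measurable sets or the integrability can be given up, but not both.

We then replace exact variations by *approximate* ones. For $C^1$ dynamics with a compact control set, we prove the principle for every abundant class and every WDC multicone (Theorem 5.1). In the opposite direction, no accuracy prescribed in terms of the size of the variation is sufficient, even for $C^\infty$ systems (Theorem 5.3). In both counterexamples the reference field is zero.

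Theorem 4.1 is proved by sliding the needles, so that their endpoints usually lie at good times. The good times come from the familiar Lipschitz truncation by maximal functions (cf. [1]). Theorem 5.1 uses a maximal rank argument in the spirit of Krener [8] and Grasse and Sussmann [6], with the rank maximized over the feasible set only. Our target is built from the circle with a moving gap, a classical example of a set-valued map without continuous selections (cf. [2], Chapter 1).

We do not decide whether intervals always yield the *whole* arc of [14], or whether Theorem 5.1 extends to Lipschitz dynamics.

## 2 Preliminaries and background

**Notations.** We work in Euclidean spaces, and write $\mathbb R^n$ and $\mathbb R_n$ for the spaces of column and row vectors. Controls that agree almost everywhere are identified. A set $D\subseteq\mathbb R_+$ has *density one at* $0$ if $\operatorname{meas}([0,h]\setminus D)=o(h)$.

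**Cones.** Let $X$ be closed and $x\in X$. The Clarke tangent cone $T^{Cl}_xX$ consists of the vectors that, for every sequence $x_j\to x$ in $X$, are limits of Bouligand tangent vectors at the $x_j$. Its polar contains the Mordukhovich normal cone $N^{Mo}_xX$. We use three standard facts (cf. [9]).

- The map $x\mapsto N^{Mo}_xX$ has a closed graph.
- The normal cone to a product is the product of the normal cones.
- If $x$ is a local minimizer on $X$ of $\varphi+\delta|\cdot-x_0|$, with $\varphi$ of class $C^1$ near $x$, then $\operatorname{dist}(-D\varphi(x),N^{Mo}_xX)\le\delta$.

**Derivate containers.** Let $\mathcal A$ be a compact set of linear maps. We call a map on an open set *$(\mathcal A,\delta)$-smoothable* if it is a locally uniform limit of $C^1$ maps whose derivatives are everywhere within $\delta$ of $\mathcal A$.

The set $\mathcal A$ is a *Warga derivate container* of $F$ at $x$ if, for every $\delta>0$, $F$ is $(\mathcal A,\delta)$-smoothable near $x$. For a set-valued map at $(x,y)$, one requires for every $\delta$ a smoothable local selection with value $y$ at $x$.

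By the chain rule, if $\varepsilon\le1$, a composite of $(\mathcal A_i,\varepsilon)$-smoothable maps is locally $(\mathcal A_2\mathcal A_1,C\varepsilon)$-smoothable, where $C$ depends only on the $\mathcal A_i$.

**WDC approximating multicones.** Let $0\in S\subseteq\mathbb R^m$. Following [14], a family $\mathcal C$ of convex cones is a *WDC approximating multicone* of $S$ at $0$ if $\mathcal C=\{\theta D:\theta\in\Theta,\ D\in\mathcal D\}$, where

- $K\subseteq\mathbb R^p$ is compact and contains $0$;
- $\Theta$ is a derivate container at $(0,0)$ of a set-valued map that sends $K$ into $S$;
- $\mathcal D$ is a family of convex cones, and each member of $N^{Mo}_0K$ is nonpositive on some $D\in\mathcal D$.

We use $\Gamma$ for smoothable local selections of this map with $\Gamma(0)=0$. The polar $\mathcal C^\perp$ is the closure of the union of the polars of the members of $\mathcal C$. It follows that

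$$\theta\in\Theta\ \text{ and }\ q\theta\in N_0^{Mo}K\quad\Longrightarrow\quad q\in\mathcal C^\perp .\tag{1}$$

If $S$ is closed, one can take $\mathcal C=\{T^{Cl}_0S\}$, or a multicone whose polar is $N^{Mo}_0S$ ([14], Example 3.10).

**The data.** We consider the system $\dot\xi=f(\xi,\eta(t),t)$ in $\mathbb R^n$, and assume the following.

(A1) *$U$ is a set, $\mathcal U$ is a set of maps $[a,b]\to U$, and $\xi_*$ is a trajectory for a control $\eta_*:[a,b]\to U$.*

(A2) *Each of the fields $f_*(x,t)=f(x,\eta_*(t),t)$ and $f_u(x,t)=f(x,u,t)$, $u\in U$, is defined on some tube around $\xi_*$. There it is measurable in $t$, bounded by an integrable function of $t$, and Lipschitz in $x$ with a finite measurable constant $k_*(t)$ or $k_u(t)$. The function $k_*$ is integrable.*

(A3) *$F$ is an $\mathbb R^m$-valued map, Lipschitz near $\xi_*(b)$, with $F(\xi_*(b))=0\in S$. The set $\Lambda$ is a derivate container of $F$ at $\xi_*(b)$, and $\mathcal C$ is a WDC approximating multicone of $S$ at $0$.*

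Let $\mathcal R$ be the set of points reachable at time $b$ from $\xi_*(a)$ by controls in $\mathcal U$. The separation property is

(SEP) *$F(\mathcal R)\cap S\cap V\subseteq\{0\}$ for some neighborhood $V$ of $0$.*

**Multipliers.** Let $L$ range over the measurable selections of the Clarke Jacobian $t\mapsto\partial_xf_*(\xi_*(t),t)$, and let $P^L_{t,s}$ be the propagator of $\dot z=Lz$. The flow map $\Phi_{t,s}$ of $f_*$ has the set of all $P^L_{t,s}$ as a derivate container at $\xi_*(s)$ ([14], Theorem 4.4).

For $\mu\in\mathbb R_m$, a *$\mu$-multiplier* is a 4-tuple $(\pi_0,\nu,\lambda,L)$ such that

$$\pi_0\ge0,\qquad \pi_0+|\nu|=1,\qquad \pi_0\mu-\nu\in\mathcal C^\perp,\qquad\lambda\in\Lambda .$$

Its adjoint covector is $\pi(t)=\nu\lambda P^L_{b,t}$. With the weak topology for $L$, the $\mu$-multipliers form a compact set on which each $\pi(t)$ is continuous ([14], Section 4). Write

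$$v_u(t)=f_u(\xi_*(t),t)-f_*(\xi_*(t),t).$$

The conclusion of the maximum principle is

(MP) *For every $\mu\neq0$ there is a $\mu$-multiplier such that, for each $u\in U$, $\pi(t)v_u(t)\le0$ for almost every $t$.*

Since $\pi$ is continuous, the inequality then holds at all Lebesgue points of $v_u$.

**Two hypotheses on the admissible class.** Hypothesis (H9) of [14] is

(M) *For every $N$ and all $u_1,\dots,u_N\in U$ there is an $\varepsilon>0$ with the following property. If $A_1,\dots,A_N$ are disjoint measurable sets of total measure at most $\varepsilon$, then the control equal to $u_i$ on $A_i$, and to $\eta_*$ elsewhere, belongs to $\mathcal U$.*

We write (I) for the same hypothesis with the $A_i$ restricted to be intervals.

Theorem 5.1 of [14] says that if (M) holds, all the $k_u$ are integrable, and (MP) fails, then $F(\mathcal R)\cap S$ contains a nonconstant Lipschitz arc starting at $0$.

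## 3 Uniform solvability, and a target with a moving gap

**Uniform solvability.** We need a form of the open mapping theorem of [14] in which the constant depends only on the linear data. It follows from a standard penalization argument.

Fix $\mu$ and a compact set $\mathcal Q$ of $n\times N$ matrices, and assume

(T) *There are no $\pi_0\ge0$, $\nu\in\mathbb R_m$, $\lambda\in\Lambda$, $Q\in\mathcal Q$ such that $(\pi_0,\nu)\ne0$, $\pi_0\mu-\nu\in\mathcal C^\perp$, and all entries of $\nu\lambda Q$ are nonpositive.*

Let $X=\mathbb R^N_+\times K$ and $H_r=\{0\}\times[r,\infty[\ \subseteq\mathbb R^m\times\mathbb R$. Let $\mathcal A$ be the set of linear maps

$$(\sigma,\kappa)\mapsto(\lambda Q\sigma-\theta\kappa,\ \mu\theta\kappa),\qquad \lambda\in\Lambda,\ Q\in\mathcal Q,\ \theta\in\Theta .$$

**Lemma 3.1** *Under (T), there is a $\delta>0$ such that the following hold for every $(\mathcal A,\delta)$-smoothable map $G$ on an open ball $\Omega$ centered at $0$ with radius at most $\delta$.*

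*(i) Let $x_0\in X\cap\Omega$ and $d=\operatorname{dist}(G(x_0),H_r)$. If the closed ball with center $x_0$ and radius $2d/\delta$ lies in $\Omega$, then $G(x)\in H_r$ for some $x\in X$ with $|x-x_0|\le d/\delta$.*

*(ii) If $G(0)=0$, there are an $r_0>0$ and a $\delta^{-1}$-Lipschitz map $x:[0,r_0]\to X\cap\Omega$ such that $x(0)=0$ and $G(x(r))=(0,r)$.*

*Proof.* There is a $\delta>0$ such that

$$\operatorname{dist}(qA,N^{Mo}_xX)>\delta\tag{2}$$

whenever $q=(\nu,\pi_0)$ is a unit covector with $\pi_0\ge0$, $\operatorname{dist}(A,\mathcal A)\le\delta$, $x\in X$, and $|x|\le\delta$. Otherwise, passing to a limit would give $(\nu\lambda Q,(\pi_0\mu-\nu)\theta)\in N^{Mo}_0X$ for some such $q$. By (1), this contradicts (T).

To prove (i), assume $d>0$, and let $G_j$ be $C^1$ approximations of $G$ as in the definition. Let $x_j$ minimize

$$\operatorname{dist}(G_j(x),H_r)+\delta|x-x_0|$$

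over the points of $X$ in the closed ball. Then $\delta|x_j-x_0|\le d+o(1)$, so $x_j$ is interior to the ball for large $j$.

Suppose $G_j(x_j)\notin H_r$. Then the first summand is $C^1$ near $x_j$, with derivative $-qDG_j(x_j)$, where the unit covector $q$ points from $G_j(x_j)$ to the nearest point of $H_r$. The last entry of $q$ is nonnegative, so minimality contradicts (2). Hence $G_j(x_j)\in H_r$, and any limit point of the $x_j$ has the required properties.

To prove (ii), fix a small $\varepsilon>0$ and start from $x^0=0$, $r^0=0$. Given $G(x^j)=(0,r^j)$, apply (i) with $r=r^j+\varepsilon$. We get $G(x^{j+1})=(0,r^{j+1})$ with

$$\delta|x^{j+1}-x^j|\le\varepsilon\le r^{j+1}-r^j\le C\varepsilon ,$$

the last inequality because $G$ is Lipschitz. Since $|x^j|\le r^j/\delta$, this continues until $r^j$ exceeds a positive number $r_0$ independent of $\varepsilon$. Interpolate linearly, let $\varepsilon\to0$, and apply the Ascoli–Arzelà theorem. □

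**The target.** Write the points of $\mathbb R^5$ as $(s,x,y)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$. A *profile* is a convex $C^1$ function $h$ on $\mathbb R_+$ with $h(0)=h'(0)=0$ and $h(s)>0$ for $s>0$. Given any positive numbers $r_1,r_2,\dots$, there is a profile such that

$$h(s)\le r_j\qquad\text{for }2^{-j}<s\le2^{1-j},\ j\ge1.\tag{3}$$

It suffices to integrate a small enough continuous increasing function that vanishes at $0$.

Let $\gamma(r)=\min(1,\max(0,r-1))$. For $p\in\mathbb R^2$, let $\Xi(p)$ be the unit circle minus the open arc with center $p/|p|$ and half-length $\gamma(|p|)$. Nothing is removed when $|p|\le1$. Define

$$Y(s,x)=\begin{cases}h(s)\,\Xi\big(sx/h(s)\big)&\text{if }s>0,\\ \{0\}&\text{if }s\le0,\end{cases}\qquad S_h=\{(s,x,y):y\in Y(s,x)\}.$$

**Lemma 3.2** *The set $S_h$ is closed, and $T^{Cl}_0S_h=\mathbb R\times\mathbb R^2\times\{0\}$. If $s>0$ and $c>1/s$, then $(s,cy,y)\notin S_h$ for all $y$.*

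*Proof.* For $|p|\ge1$, the center and the half-length of the gap each move no faster than $p$. So $\Xi$ is 2-Lipschitz for the Hausdorff distance. Moreover $\Xi(cp)$ does not depend on $c$ once $c|p|\ge2$, so it is a 4-Lipschitz function of $\log c$.

For $s>0$, the local Lipschitz constant of $Y$ is therefore at most $2s$ in $x$, and at most

$$h'(s)+4h(s)\left|\frac1s-\frac{h'(s)}{h(s)}\right|\le9h'(s)$$

in $s$. Also, $Y$ is continuous at $s=0$. Hence $S_h$ is closed, and on $\{s\le s_0\}$ the map $Y$ has a Lipschitz constant that tends to $0$ as $s_0\downarrow0$.

Thus, for each $w\in\mathbb R\times\mathbb R^2$, the points of $S_h$ near $0$ have Bouligand tangent vectors $(w,o(1))$. So $(w,0)\in T_0^{Cl}S_h$. There are no other tangent vectors at $0$, since $h(s)=o(s)$.

Finally, a point $(s,cy,y)\in S_h$ with $s>0$ must have $|y|=h(s)$. If $cs>1$, the gap is then nonempty and centered at $y/|y|$, a contradiction. □

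We say that a system in $\mathbb R^5$ has *standard data* if

- $f_*=0$, $\xi_*=0$, $F$ is the identity, and $\Lambda=\{\mathrm{id}\}$;
- $S=S_h$ for a profile $h$, and $\mathcal C=\{T^{Cl}_0S_h\}$;
- each of the five vectors $\partial_s,\pm\partial_{y_1},\pm\partial_{y_2}$ equals some $v_u(t)$ on a set of times of positive measure.

**Lemma 3.3** *For standard data (MP) fails, and it also fails with the Mordukhovich cone in place of the Clarke cone.*

*Proof.* Take $\mu=ds$. Then $\pi\equiv\nu$, and transversality gives $\nu=(\pi_0,0,\nu_y)$. The Hamiltonian inequalities give $\nu_y=0$ and $\pi_0\le0$, contradicting $\pi_0+|\nu|=1$. The Mordukhovich normal cone is contained in the Clarke normal cone, so it admits no multiplier either. □

## 4 Interval needles

For a measurable $k\ge0$ on $[a,b]$, let $\Sigma(k)$ be the closed set of times that have no neighborhood on which $k$ is integrable.

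### 4.1 The maximum principle for interval needles

**Theorem 4.1** *Assume (A1)–(A3), and that each $\Sigma(k_u)$ has measure zero. Suppose (MP) fails for the covector $\mu$. Then there exist*

1. *values $u_1,\dots,u_N\in U$, times $\tau_1<\dots<\tau_N$, and numbers $B,r_0>0$;*
2. *Lipschitz maps $\sigma:[0,r_0]\to\mathbb R^N_+$ and $\zeta:[0,r_0]\to S$, vanishing at $0$, with $\mu\zeta(r)=r$;*
3. *a closed set $D\subseteq[0,r_0]$ with density one at $0$,*

*such that, for $r\in D$, the control equal to $u_i$ on*

$$[\tau_i+Br,\ \tau_i+Br+\sigma_i(r)],\qquad i=1,\dots,N,$$

*and to $\eta_*$ elsewhere steers $\xi_*(a)$ to a point of $F^{-1}(\zeta(r))$. In particular, (I) and (SEP) imply (MP).*

**Remark 4.2** In Section 5.3 of [14], the necessary condition for optimality is reduced to the implication (SEP) $\Rightarrow$ (MP) for the cost-augmented system. So that condition also holds with (I) in place of (M).

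Call $\tau\in\,]a,b[$ *good for $u$* if it is a Lebesgue point of $v_u$ and of the sum $k$ of the four bounds that (A2) provides for $f_*$ and $f_u$. This includes integrability of $k$ near $\tau$. Under our hypotheses almost every time is good for $u$.

**Lemma 4.3** *Let $\tau$ be good for $u$, let $v=v_u(\tau)$, and let $\varepsilon>0$. For all small $\rho>0$ there are a closed set $J\subseteq[0,\rho]$, containing $0$ and of density one at $0$, and a map $\Psi:\mathbb R^n\times\mathbb R^2\to\mathbb R^n$, with the following properties.*

*(i) The map $\Psi(z,\alpha,\beta)-z-(\beta-\alpha)v$ is $\varepsilon$-Lipschitz.*

*(ii) Let $|z-\xi_*(\tau)|\le\rho$, and let $\alpha\le\beta$ belong to $J$. The trajectory from $z$ at time $\tau$ that uses $u$ on $[\tau+\alpha,\tau+\beta]$, and $\eta_*$ elsewhere, is at $\Phi_{\tau+\rho,\tau}(\Psi(z,\alpha,\beta))$ at time $\tau+\rho$.*

*Proof.* Assume $\tau=0$ and $\varepsilon\le1$. It suffices to prove (i) with $C\varepsilon$ in place of $\varepsilon$, where $C$ is independent of $\varepsilon$ and $\rho$. Let

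$$\vartheta(t)=|v_u(t)-v|+|k(t)-k(0)|,$$

so that $\int_0^h\vartheta=o(h)$. Take $\rho$ so small that $\int_0^h\vartheta\le\varepsilon h/2$ for $h\le\rho$ and $\int_0^\rho k\le\varepsilon$. We also require that the trajectories in (ii) stay within $\varepsilon$ of $\xi_*$, and that they, and their backward continuations along $f_*$, stay in the tubes. Put

$$J=\Big\{\alpha\in[0,\rho]:\Big|\int_\alpha^\beta\vartheta\Big|\le\varepsilon|\beta-\alpha|\ \text{ for all }\beta\in[0,\rho]\Big\}.$$

This set is closed and contains $0$. If $\alpha\le h$, the defining inequality is automatic for $\beta\ge2h$. So the Hardy–Littlewood maximal inequality gives

$$\operatorname{meas}([0,h]\setminus J)\le\frac C\varepsilon\int_0^{2h}\vartheta=o(h).$$

Let $\xi,\xi'$ be the trajectories of two triples $(z,\alpha,\beta)$, $(z',\alpha',\beta')$ as in (ii). Put

$$\Delta=|z-z'|+|\alpha-\alpha'|+|\beta-\beta'|,\qquad \chi=\mathbf 1_{[\alpha,\beta]}-\mathbf 1_{[\alpha',\beta']}.$$

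Since the four endpoints belong to $J$,

$$\int|\chi|\vartheta\le\varepsilon\Delta,\qquad\int|\chi|k\le(k(0)+1)\Delta .\tag{4}$$

Let $\hat f$ be the field that drives $\xi$, and let $g=f_u-f_*$. Then

$$\xi(t)-\xi'(t)=z-z'+\int_0^t\big(\hat f(\xi,s)-\hat f(\xi',s)\big)\,ds+\int_0^t\chi(s)\,g(\xi',s)\,ds .$$

By (4) and Gronwall's inequality, $\sup|\xi-\xi'|\le C\Delta$. Hence the first integral is at most $C\varepsilon\Delta$ in norm. Since $|g(\xi',s)-v|\le\vartheta(s)+2\varepsilon k(s)$, the second integral, at $t=\rho$, differs from $v\int\chi$ by at most $C\varepsilon\Delta$.

Now define $\Psi(z,\alpha,\beta)=\Phi_{0,\rho}(\xi(\rho))$ for the triples in (ii). The map $\Phi_{0,\rho}-\mathrm{id}$ is $(e^\varepsilon-1)$-Lipschitz. So the map in (i) is $C\varepsilon$-Lipschitz on this set of triples, and Kirszbraun's theorem extends it to the whole space. □

*Proof of Theorem 4.1.* Every $\mu$-multiplier satisfies $\pi(\tau)v_u(\tau)>0$ for some $u$ and some $\tau$ good for $u$. By compactness, finitely many pairs $(u_i,\tau_i)$ suffice, and $\max_i\pi(\tau_i)v_{u_i}(\tau_i)$ has a positive lower bound.

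The adjoint covectors are equicontinuous, and $v_{u_i}$ is approximately continuous at $\tau_i$. So we may move the $\tau_i$ slightly, among good times, to make them distinct. Label them in increasing order, and put $v_i=v_{u_i}(\tau_i)$ and $\tau_{N+1}=b$.

Let $\mathcal Q$ consist of the matrices with columns $P^L_{b,\tau_i}v_i$, one matrix for each $L$. Then (T) holds. Take $\delta$ from Lemma 3.1, and let $B=2/\delta$.

For an $\varepsilon>0$ to be chosen, apply Lemma 4.3 at each $\tau_i$, with disjoint windows $[\tau_i,\tau_i+\rho]\subseteq[a,b]$. This gives $J_i$ and $\Psi_i$. Define $W(\alpha,\sigma)=z_{N+1}$ by

$$z_1=\xi_*(\tau_1),\qquad z_{i+1}=\Phi_{\tau_{i+1},\tau_i}\big(\Psi_i(z_i,\alpha,\alpha+\sigma_i)\big).$$

Choose a $(\Theta,\varepsilon)$-smoothable selection $\Gamma$, and let

$$G(\sigma,\kappa)=\Big(F\big(W(B\mu\Gamma(\kappa),\sigma)\big)-\Gamma(\kappa),\ \mu\Gamma(\kappa)\Big).$$

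Then $G(0)=0$.

By mollification, $\Psi_i(z,\alpha,\alpha+\sigma_i)$ is smoothable, with error $C\varepsilon$, relative to the linear map $z+\sigma_iv_i$. *This linear map does not involve $\alpha$.* Selections $L$ on consecutive intervals can be concatenated, so the chain rule shows that $G$ is $(\mathcal A,C\varepsilon)$-smoothable near $0$. Here $C$ depends on $B$ but not on $\varepsilon$.

Fix $\varepsilon$ with $C\varepsilon\le\delta$. Lemma 3.1(ii) gives a $\delta^{-1}$-Lipschitz curve $(\sigma(r),\kappa(r))$ in $X$. With $\zeta(r)=\Gamma(\kappa(r))\in S$, we have

$$\mu\zeta(r)=r,\qquad F\big(W(Br,\sigma(r))\big)=\zeta(r).$$

Let $D$ be the set of $r$ such that $Br\in J_i$ and $Br+\sigma_i(r)\in J_i$ for every $i$. These $2N$ functions of $r$ vanish at $0$, and their difference quotients lie between $1/\delta$ and $3/\delta$. Hence

$$\operatorname{meas}([0,h]\setminus D)\le2\delta\sum_i\operatorname{meas}([0,3h/\delta]\setminus J_i)=o(h).$$

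Decrease $r_0$ so that $|z_i-\xi_*(\tau_i)|\le\rho$ along the curve. For $r\in D$, Lemma 4.3(ii) then shows that $W(Br,\sigma(r))$ is the endpoint produced by the stated control. Under (I), this control is admissible for small $r$, so (SEP) fails. □

### 4.2 A lower bound for the number of needles

**Theorem 4.4** *Let $k:[0,1]\to[1,\infty[$ be measurable, with $\operatorname{meas}\Sigma(k)>0$, and let $\mathcal N:\ ]0,1]\to\mathbb N$ be nonincreasing. There is a system*

$$\dot z=u\,g(z,t),\qquad z\in\mathbb R^5,\quad u\in\{0,1\},\quad z(0)=0,$$

*with $\eta_*=0$ and standard data, such that*

1. *$g$ is bounded, measurable in $t$, and real analytic and $k(t)$-Lipschitz in $z$, and every measurable control has a unique trajectory;*
2. *(MP) fails;*
3. *if the control $\mathbf 1_A$ steers $0$ to a point $(s,x,y)\in S\setminus\{0\}$, then $s>0$, and $A$ is not a union of $\mathcal N(s)$ or fewer intervals.*

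**Corollary 4.5** *For a measurable $k:[0,1]\to[1,\infty[$, the following are equivalent.*

*(a) $\Sigma(k)$ has measure zero.*

*(b) (SEP) implies (MP) for all data on $[0,1]$ that satisfy (A1)–(A3) and (I), with $k_u=k$ for all $u$.*

**Example 4.6** Let $q_j$ enumerate the rationals in $[0,1]$, and let $k(t)=1+\sum_j2^{-j}|t-q_j|^{-1}$, redefined to be $1$ on the null set where the sum is infinite. Then $k\in L^p$ for every $p<1$, and $\Sigma(k)=[0,1]$. So the exponent $1$ in the integrability hypothesis cannot be lowered.

*Proof of Theorem 4.4.* Choose $t_0>0$ such that $T=\Sigma(k)\cap[t_0,1]$ has positive measure. Let $e(t)$ take the four values $(\pm1,0)$, $(0,\pm1)$ on the four quarters of $[0,t_0[$. Put

$$\phi(r,t)=\frac{k(t)}{\sqrt{1+k(t)^2r^2}},\qquad g(s,x,y,t)=\begin{cases}(0,\ 0,\ e(t))&\text{if }t<t_0,\\ (\mathbf 1_T(t),\ \phi(|y|,t)\,y,\ 0)&\text{if }t\ge t_0.\end{cases}$$

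The map $y\mapsto\phi(|y|,t)y$ is analytic, bounded by $1$, and $k(t)$-Lipschitz. The system is triangular, and the control $\mathbf 1_A$ leads to the unique endpoint

$$y=\int_{A\cap[0,t_0[}e,\qquad s=\operatorname{meas}(A\cap T),\qquad x=cy,\quad\text{where } c=\int_{A\cap[t_0,1]}\phi(|y|,t)\,dt .\tag{5}$$

This proves Statement 1. Statement 2 holds for any profile, by Lemma 3.3.

We now choose the profile. For $j\ge1$, let $\mathcal I_j$ be the family of closed intervals $I\subseteq[t_0,1]$ such that

$$\operatorname{meas}(I\cap T)\ge2^{-j}/\mathcal N(2^{-j}).$$

Parametrized by endpoints, this family is compact. Each $I\in\mathcal I_j$ has an interior point in $\Sigma(k)$, so $\int_Ik=\infty$. By monotone convergence, $\int_I\phi(r,t)\,dt\uparrow\infty$ as $r\downarrow0$.

For fixed $r>0$ this integral is continuous in $I$. So compactness gives an $r_j>0$ such that

$$\int_I\phi(r,t)\,dt>2^j\qquad\text{for all } I\in\mathcal I_j,\ 0<r\le r_j .\tag{6}$$

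Choose $h$ as in (3), and let $S=S_h$.

Suppose the endpoint (5) lies in $S\setminus\{0\}$. If $s=0$, then $y=0$ and hence $x=0$. So $s>0$. Choose $j$ with $2^{-j}<s\le2^{1-j}$. Then $0<|y|=h(s)\le r_j$.

If $A$ were a union of at most $\mathcal N(s)\le\mathcal N(2^{-j})$ intervals, one of them would contain, up to its endpoints, a member of $\mathcal I_j$. Then (6) would give $c>2^j>1/s$, contradicting Lemma 3.2. □

*Proof of Corollary 4.5.* Theorem 4.1 gives (a) $\Rightarrow$ (b). If (a) fails, apply Theorem 4.4 with $\mathcal N(s)=\lceil1/s\rceil$. Let $\mathcal U$ consist of the controls $\mathbf 1_A$ such that, for some $N$, the set $A$ is a union of at most $N$ intervals of total length at most $1/N$. Then (I) holds.

If such a control produces $s>0$, then $s\le1/N$, so $N\le\mathcal N(s)$. Therefore $\mathcal R\cap S=\{0\}$, while (MP) fails. □

**Remark 4.7** In this example one measurable needle, together with one interval, does reach the target. Choose $M$ such that $T\cap\{k\le M\}$ has positive measure. Use a subset of it with small measure $s$, and an interval of length $h(s)$ at time $0$. Then $cs\le Ms^2\le1$, so the gap is closed and the endpoint lies in $S$.

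## 5 Approximate variations

### 5.1 The maximum principle for abundant classes

In this subsection we assume

(A4) *$U$ is a compact metric space and $\eta_*$ is measurable. The maps $f$ and $D_xf$ are defined on $\mathbb R^n\times U\times[a,b]$, continuous in $(x,u)$, measurable in $t$, and bounded by one integrable function of $t$.*

Let $\mathcal M$ be the dual of $L^1([a,b],C(U))$, with its weak* topology. Its members are essentially bounded measure-valued functions $t\mapsto w_t$. The probability-valued ones are the *relaxed controls*. They form a compact, convex, metrizable set $\mathcal W$, which contains the ordinary measurable controls.

For $w\in\mathcal M$, let $\xi_w$ solve $\dot\xi=\int f(\xi,u,t)\,w_t(du)$ with $\xi(a)=\xi_*(a)$, and put $E(w)=\xi_w(b)$. The map $E$ is $C^1$ on finite-dimensional affine subspaces, with

$$DE(w)w'=\int_a^bP^w_{b,t}\int f(\xi_w(t),u,t)\,w'_t(du)\,dt,$$

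where $P^w$ is the propagator of the linearized equation. On bounded subsets of $\mathcal M$, weak* convergence of $w$ implies uniform convergence of $\xi_w$ and $P^w$. So $E(w)$ and $DE(w)w'$ are jointly continuous there (cf. [16]).

Following Warga, we call a class $\mathcal U$ of measurable controls *abundant near $\eta_*$* if $\eta_*$ has a neighborhood $O$ in $\mathcal W$ with this property: every affine map from a finite-dimensional simplex into $O$ is a uniform limit of continuous maps into $\mathcal U$. We do not require $\mathcal U$ to contain any needle variation, or to be closed under concatenation.

**Theorem 5.1** *Assume (A1), (A3) and (A4), and let $\mathcal U$ be abundant near $\eta_*$. If (MP) fails for $\mu$, then $F(\mathcal R)\cap S$ contains points $y$ arbitrarily close to $0$ with $\mu y>0$. In particular, (SEP) implies (MP).*

*Proof.* We find a feasible relaxed control near which the endpoint is determined by finitely many equations that can be solved by Brouwer's theorem.

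*Step 1: corrections.* Every $\mu$-multiplier satisfies $\nu\lambda DE(\eta_*)(w-\eta_*)>0$ for some $w\in\mathcal W$. Indeed, take $w=u$ on a set of positive measure where $\pi v_u>0$, and $w=\eta_*$ elsewhere. By compactness, finitely many $w_1,\dots,w_N$ suffice. So (T) holds for the single matrix with columns $DE(\eta_*)(w_i-\eta_*)$. Take $\delta$ from Lemma 3.1, and write

$$w[\sigma]=w+\sum_i\sigma_i(w_i-w),\qquad G_w(\sigma,\kappa)=\big(F(E(w[\sigma]))-\Gamma(\kappa),\ \mu\Gamma(\kappa)\big).$$

By the continuity of $DE$, we can choose $\Gamma$, a ball $\Omega$, and an arbitrarily small open neighborhood $O$ of $\eta_*$ in $\mathcal W$, so that $G_w$ is $(\mathcal A,\delta)$-smoothable on $\Omega$ for all $w\in O$. We take $O$ as in the definition of abundance. Let

$$Z=\{(w,\kappa)\in O\times K:\ (0,\kappa)\in\Omega,\ F(E(w))=\Gamma(\kappa),\ \mu\Gamma(\kappa)>0\}.$$

Lemma 3.1(ii), applied to $G_{\eta_*}$, shows that $Z\ne\emptyset$. Part (i), applied to $G_{w'}$ at $(0,\kappa)$ with $r=\mu\Gamma(\kappa)$, gives

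(C) *If $(w,\kappa)\in Z$ and $w'\in\mathcal W$ is close enough to $w$, then $(w'[\sigma],\kappa')\in Z$ for some $\sigma\in\mathbb R^N_+$ and $\kappa'$ with $|\sigma|+|\kappa'-\kappa|\le C|E(w')-E(w)|$.*

*Step 2: maximal rank on $Z$.* Define the *rank* of $w$ to be the dimension of the affine hull of $DE(w)\mathcal W$. Let $\ell$ be its maximum on $Z$, attained at $(w,\kappa)$. Choose $q_0,\dots,q_\ell\in\mathcal W$ such that $DE(w)\mathbf B$ is injective, where

$$\mathbf Bz=\sum_{j=1}^\ell z_j(q_j-q_0),\qquad z\in\mathbb R^\ell .$$

Move $w$ slightly toward the barycenter of the $q_j$, and apply (C). This gives $(\bar w,\bar\kappa)\in Z$ such that $DE(\bar w)\mathbf B$ is still injective. Also, $\bar w$ is a convex combination of relaxed controls in which each $q_j$ has positive weight. Hence $\bar w+\mathbf Bz\in\mathcal W$ for small $z$. Choose a linear map $\Pi:\mathbb R^n\to\mathbb R^\ell$ with $\Pi DE(\bar w)\mathbf B=\mathrm{id}$.

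*Step 3: the fiber through $\bar w$.* We claim that $\bar w$ has an open neighborhood $V$ in $\mathcal W$ such that

$$w\in V\ \text{ and }\ \Pi E(w)=\Pi E(\bar w)\quad\Longrightarrow\quad E(w)=E(\bar w).\tag{7}$$

Choose a convex neighborhood $V_0\subseteq O$ of $\bar w$ on which

$$|\Pi DE(\cdot)\mathbf B-\mathrm{id}|\le\tfrac12 ,\tag{8}$$

and a $c>0$ such that $\bar w+\mathbf Bz\in V_0$ for $|z|\le c$. Since $\mathcal W$ is compact, there is an open neighborhood $V\subseteq V_0$ of $\bar w$ such that

$$|\Pi DE(p)(w-\bar w)|\le c/4\qquad\text{for all }p\in\mathcal W,\ w\in V.\tag{9}$$

Let $w$ satisfy the hypotheses of (7). For $0\le t\le1$ and $|z|\le c(1-t)$, put

$$p(t,z)=(1-t)\bar w+tw+\mathbf Bz.$$

By convexity, $p(t,z)\in V_0$. The pairs $(t,z)$ with $E(p(t,z))=E(\bar w)$ form a compact set containing $(0,0)$. Let $(t_1,z_1)$ be a member with $t_1$ maximal. If $t_1=1$, then $z_1=0$ and (7) follows. So suppose $t_1<1$. By (8) and (9),

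$$\tfrac12|z_1|\le|\Pi E(p(t_1,z_1))-\Pi E(p(t_1,0))|=|\Pi E(p(1,0))-\Pi E(p(t_1,0))|\le\tfrac c4(1-t_1).$$

In particular, $|z_1|<c(1-t_1)$.

Let $e(t,z,\sigma)=E(p(t,z)[\sigma])$. Let $Z'$ be the set of $(t,z,\sigma,\kappa)$ in a small open neighborhood of $(t_1,z_1,0,\bar\kappa)$ such that $t\ge t_1$, $\sigma\ge0$, and $(p(t,z)[\sigma],\kappa)\in Z$. This set is locally compact and contains $(t_1,z_1,0,\bar\kappa)$. By (8), the vector field

$$\mathbf X=\big(1,\ -(\Pi\partial_ze)^{-1}\Pi\partial_te,\ 0,\ 0\big)$$

is defined and continuous there, and $\Pi De\cdot\mathbf X=0$.

At points of $Z'$, maximality of $\ell$ gives $\operatorname{rank}De\le\ell=\operatorname{rank}\Pi De$. The two kernels therefore coincide, and

$$De\cdot\mathbf X=0\quad\text{on }Z'.\tag{10}$$

So a step $\varepsilon\mathbf X$ from a point of $Z'$ changes $e$ by $o(\varepsilon)$. By (C), we can return to $Z$ by a correction $(\sigma',\kappa'-\kappa)$ of size $o(\varepsilon)$. Since

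$$p[\sigma][\sigma']=p\Big[\big(1-\textstyle\sum_i\sigma_i'\big)\sigma+\sigma'\Big],$$

this correction leads to a point of $Z'$ and changes the parameters by $o(\varepsilon)$. Thus $\mathbf X$ is Bouligand tangent to $Z'$ at each of its points.

Nagumo's theorem (cf. [2], Chapter 4) says that a continuous field everywhere tangent to a locally compact set has a local forward integral curve in that set from each point. Take such a curve from $(t_1,z_1,0,\bar\kappa)$. Along it $\sigma=0$, $t$ increases, and $e$ is constant by (10). This contradicts the maximality of $t_1$, and proves (7).

*Step 4: Brouwer's theorem.* Choose a simplex around $0\in\mathbb R^\ell$ that $z\mapsto\bar w+\mathbf Bz$ maps into $V$, and a ball $\{|z|\le c'\}$ inside it. By abundance, there is a continuous map $z\mapsto\eta_z\in\mathcal U\cap V$ on this ball with

$$|\Pi E(\eta_z)-\Pi E(\bar w+\mathbf Bz)|\le c'/2 .$$

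By (8), the map $z\mapsto z-\Pi E(\eta_z)+\Pi E(\bar w)$ sends the ball into itself. At a fixed point, (7) gives $E(\eta_z)=E(\bar w)$. When $\ell=0$, any member of $\mathcal U\cap V$ will do.

So $y=\Gamma(\bar\kappa)$ belongs to $F(\mathcal R)\cap S$ and $\mu y>0$. Since $O$ was arbitrarily small, $y$ is arbitrarily close to $0$. □

**Remark 5.2** The proof also applies when $\eta_*$ is a relaxed control. Suppose only that no multiplier with $\pi_0=0$ satisfies the Hamiltonian inequalities, and delete the last coordinate of $G$ and the condition $\mu\Gamma>0$ throughout. Then Lemma 3.1(i) remains valid, $Z$ contains $(\eta_*,0)$, and Steps 2–4 are unchanged. Thus $\eta_*$ is a limit of feasible members of $\mathcal U$. Under (A4), and for abundance in Warga's sense, normality therefore excludes an infimum gap (cf. [11]) with the Mordukhovich cone of an arbitrary closed target.

### 5.2 No prescribed accuracy is enough

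Abundance allows the error to tend to zero while the family being approximated stays fixed. This cannot be traded for any rate of approximation. For a control $\eta$, write $|\eta|=\operatorname{meas}\{t:\eta(t)\ne\eta_*(t)\}$.

**Theorem 5.3** *Let $\omega:[0,1]\to[0,1]$ be continuous and nondecreasing, with $\omega(0)=0$ and $\omega(\sigma)>0$ for $\sigma>0$. There are a $C^\infty$ system on $\mathbb R^5\times[0,1]$, with a finite control set and standard data, satisfying (A4), and an $L^1$-continuous map $R$ from the set of measurable controls into itself, such that*

1. *$R(\eta)=\eta$ on $[0,1-\omega(|\eta|)]$ for every $\eta$;*
2. *if $\mathcal U$ is the image of $R$, then $\mathcal R\cap S=\{0\}$, although (MP) fails.*

**Remark 5.4** If $\omega(\sigma)=o(\sigma)$, then $R$ changes the endpoint of a needle variation of size $\sigma$ by $o(\sigma)$. The usual cones of needle directions are then still Boltyanskii cones of $\mathcal R$. So this class supports the classical maximum principle, but not the one with Clarke or Mordukhovich cones.

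*Proof of Theorem 5.3.* Let $U$ consist of the ten vectors $0$, $\partial_s$, $\pm\partial_{x_i}$, $\pm\partial_{y_i}$, and let $\eta_*=0$. Choose a bounded $C^\infty$ function $\psi\ge0$ on $\mathbb R^2$, with bounded derivatives, that is positive exactly on the open set

$$\{(s,t):s>0,\ \ 1-\omega(\min(s,1))<t<1\}.$$

The system is

$$\dot s=u_s,\qquad\dot x=\psi(s,t)\,u_x,\qquad\dot y=u_y .$$

The function $m(s)=\int_0^1\psi(s,t)\,dt$ is continuous and positive on $]0,1]$. By (3), there is a profile with $h(s)<s\,m(s)/2$ on $]0,1]$. Let $S=S_h$. The data are standard, so (MP) fails by Lemma 3.3.

Given $\eta$, let $R(\eta)=\eta$ up to time $t_\eta=1-\omega(|\eta|)$. Until then $0\le s(t)\le|\eta|$, so $\psi$ vanishes along the trajectory. The state at time $t_\eta$ is therefore $(s,0,y)$, with $s$ and $y$ depending continuously on $\eta$.

If $s=0$, let $R(\eta)=0$ after $t_\eta$. If $s>0$, put

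$$\bar x=\frac{m(s)}2\,\frac{y}{\max(|y|,h(s))}.$$

Then $|\bar x_1|+|\bar x_2|<m(s)$. So there are unique times $1-\omega(s)=t_0\le t_1\le t_2<1$ with

$$\int_{t_{i-1}}^{t_i}\psi(s,t)\,dt=|\bar x_i|,\qquad i=1,2 .$$

Note that $t_0\ge t_\eta$. Let $R(\eta)=(\operatorname{sign}\bar x_i)\,\partial_{x_i}$ on $]t_{i-1},t_i]$, and let $R(\eta)=0$ at all other times after $t_\eta$.

The $t_i$ depend continuously on $(s,y)$ for $s>0$. The $i$-th interval shrinks to a point as $\bar x_i\to0$, and both shrink as $s\to0$. Hence $R$ is $L^1$-continuous, and Statement 1 holds.

If $s=0$, the endpoint of $R(\eta)$ is $(0,0,y)$, which lies in $S$ only when $y=0$. If $s>0$, the endpoint is $(s,\bar x,y)$. For it to lie in $S$ we would need $|y|=h(s)$. But then $\bar x=cy$ with $c=m(s)/(2h(s))>1/s$, which Lemma 3.2 excludes. Since $R(0)=0$, we conclude that $\mathcal R\cap S=\{0\}$. □
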